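# Exact minimax estimation of rapidly decaying bandable covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zou (2013) found minimax rates for covariance matrices whose entries are bounded by a general decay function. Their spectral-norm rate is a bandwidth term plus a dimension term. Under geometric decay the two terms have the same order whenever the dimension $p$ is a power of the sample size $n$. We determine how far their bound can be lowered. We assume normal data, $p\ge n$, $\log p=o(n)$, and a decay condition that allows geometric and stretched exponential decay but excludes polynomial decay. We obtain the minimax risk under the squared spectral norm up to a factor $1+o(1)$. The constant is an explicit function of the ratio of the two terms, and it comes from a sharp integral inequality attained by a lattice soliton. A single data-driven banding estimator attains the constant on all these parameter spaces. When the dimension term does not dominate, the standard tapering estimator misses it for every nonrandom bandwidth.

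*Keywords:* Adaptive minimax; Banding; Covariance matrix; Exact constant; Random band matrix; Spectral norm

## 1. Introduction

When variables have a natural order, a large covariance matrix can be estimated by discarding or shrinking the sample covariances far from the diagonal. Banding [5] and tapering [7] are the standard methods. Their rates of convergence are well understood. This paper is about the constants.

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $\mu$ and $\Sigma=(\sigma_{ij})$ unknown. Throughout, $p=p_n\ge n$ and $\log p=o(n)$. Let $S=(s_{ij})$ be the sample covariance matrix with divisor $\nu=n-1$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_n\sim b_n$ when $a_n/b_n\to1$. The banding and tapering operations are
$$B_kA=\big(a_{ij}\mathbf 1\{|i-j|\le k\}\big),\qquad T_\kappa A=\big(a_{ij}\min\{1,(2-2|i-j|/\kappa)_+\}\big).$$
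The tapering estimator of Cai et al. [7] is $\widehat\Sigma_T(\kappa)=T_\kappa(\nu S/n)$.

Xue and Zou [19] extended the minimax theory of [7] to the spaces of covariance matrices
$$\mathcal H=\mathcal H(M_0,M)=\{\Sigma:\ |\sigma_{ij}|\le Mh(|i-j|)\text{ for }i\ne j;\ \lambda_{\max}(\Sigma)\le M_0\}.$$
Their main examples are $\mathcal A_\rho$, with $h(t)=\rho^t$, and $\mathcal L_\gamma$, with $h(t)=\exp(-\gamma t^{1/2})$. They showed that the minimax risks under the squared spectral norm have orders
$$(\log n+\log p)/n\qquad\text{and}\qquad(\log^2n+\log p)/n,$$
respectively, and that tapering attains these orders. They also gave a rate-adaptive estimator for ultra-high dimensions, and asked for adaptation without specific knowledge of the parameter space.

Under polynomial decay, banding is rate optimal [18], and rate-adaptive estimators have been constructed by Cai and Yuan [6] and Huang et al. [12]. General decay has been studied for covariance operators [1] and tensor data [16]. These spectral-norm results all leave a constant factor undetermined.

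The constant is hardest to find when the bandwidth $k$ is comparable to $\log p$, as happens for $\mathcal A_\rho$ in polynomial dimension. The estimation error then resembles a Gaussian band matrix at its critical bandwidth. The norm of such a matrix is given by the edge of the semicircle law when $k\gg\log p$, and is far larger when $k\ll\log p$ [4]; see also [2]. Ducatez et al. [9] express the large deviations of the top eigenvalue, for a general variance profile, through a variational problem. We solve the problem that corresponds to a band, and obtain the following results for rapidly decaying $h$.

- *Exact minimax risk.* One explicit formula gives the constant for every relative size of the bandwidth and $\log p$.
- *Exact adaptation.* The constant is attained without knowledge of $h$, $M$ or $M_0$.
- *The cost of tapering.* If $\log p$ is at most of the order of the bandwidth, then $\widehat\Sigma_T(\kappa)$ loses at least an explicit factor for every nonrandom $\kappa$.

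## 2. An exact minimax theorem

The function $h$ and the positive numbers $M,M_0$ are fixed. We impose one condition.

**C.** The function $h:[1,\infty)\to(0,\infty)$ is nonincreasing, and $t\,h(at)/h(t)\to0$ as $t\to\infty$ for every $a>1$.

It holds for $h(t)=\exp(-\gamma t^b)$ with any $\gamma,b>0$. For large $n$, put
$$k_n=\max\{j\in\mathbb N:h(j)\ge n^{-1/2}\},\qquad \tau_n=\log(p)/k_n.$$

For $\theta>0$ define
$$\beta(\theta)=\frac{\theta}{\sinh2\theta},\qquad e(\theta)=\frac{2\sinh^2\theta}{\theta}-2\theta,\qquad q(\theta)=\frac{\sinh^2\theta}{\theta}\Big(\frac1{\beta(\theta)}-2\Big),$$
$$J(\theta)=\frac{e(\theta)-\beta(\theta)q(\theta)}2=\frac{\sinh^2\theta}{2\theta}+\frac{\tanh\theta}2-\theta .$$
The function $\beta$ decreases from $1/2$ to $0$, and $q$ increases from $0$ to $\infty$ with $q'>0$. Differentiation gives
$$e'=\beta q',\qquad 2J'=-\beta'q>0. \tag{1}$$
Thus $J$ increases from $0$ to $\infty$, and we can define a continuous function $\Psi$ on $[0,\infty)$ by $\Psi(0)=8$ and
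$$\Psi(J(\theta))=\frac{(1+2\beta(\theta))^2}{\beta(\theta)}=\frac{\sinh2\theta}{\theta}+4+\frac{4\theta}{\sinh2\theta}. \tag{2}$$

Next we define the estimator. Let $G_d$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance $2$ on the diagonal and $1$ elsewhere. Write $G=G_p$, and set
$$r_k=\mathbb E\|B_kG\|,\quad m=\lfloor n^{1/2}\rfloor,\quad \hat\lambda=\|B_mS\|,\quad \delta_n=\Big(\frac{m+\log p}{n}\Big)^{1/8}+(\log p)^{-1/4}.$$
Call $k\in\{1,\dots,m\}$ *acceptable* if
$$\mathbb E_G\big\|\hat\lambda B_kG+\sqrt\nu\,(B_l-B_k)S\big\|\le(\hat\lambda+\delta_n)r_l\quad\text{for all }k<l\le m, \tag{3}$$
where $\mathbb E_G$ averages over $G$ with the data held fixed. Let $\hat k$ be the smallest acceptable value, and put $\widehat\Sigma_A=B_{\hat k}S$.

**Theorem 1.** *Suppose that the data are normal, $p\ge n$, $\log p=o(n)$, and condition* C *holds. Then*
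$$\inf_{\widehat\Sigma}\sup_{\mathcal H}\mathbb E\|\widehat\Sigma-\Sigma\|^2\ \sim\ \sup_{\mathcal H}\mathbb E\|\widehat\Sigma_A-\Sigma\|^2\ \sim\ M_0^2\,\frac{k_n}{n}\,\Psi\Big(\frac{\log p}{k_n}\Big).$$

**Remark 1.** From (1) and (2), $\Psi'(J(\theta))=4\coth\theta+4\theta/\sinh^2\theta$. Hence $\Psi$ is increasing, $\Psi(\tau)\sim4\tau$ as $\tau\to\infty$, and $\Psi(\tau)>8+4\tau$ for $\tau>0$. The risk is asymptotic to $8M_0^2k_n/n$ when $\tau_n\to0$ and to $4M_0^2\log(p)/n$ when $\tau_n\to\infty$. In between, it exceeds the sum of these two expressions.

Theorem 1 follows from a lower bound and an upper bound.

**Lemma 1.** *Under the assumptions of Theorem 1,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal H}\mathbb E\|\widehat\Sigma-\Sigma\|^2\ge(1-o(1))M_0^2k_n\Psi(\tau_n)/n .$$

**Lemma 2.** *Under the assumptions of Theorem 1,*
$$\sup_{\mathcal H}\mathbb E\|\widehat\Sigma_A-\Sigma\|^2\le(1+o(1))M_0^2k_n\Psi(\tau_n)/n .$$

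Both rest on tail estimates for band matrices. To cover tapering as well, define the continuous function $\Psi_T$ by $\Psi_T(0)=32/3$ and
$$\Psi_T(J(\theta))=(1+8b/3)^2/b,\qquad b=\min\{\beta(\theta),3/8\}.$$

**Lemma 3.** *Fix $\tau\ge0$ and $0<\varepsilon<1$. For every sufficiently large integer $L$ there is $c>0$ such that, for all large $k$,*
$$\mathrm{pr}\{\|B_kG_{Lk}\|^2\ge(1+\varepsilon)k\Psi(\tau)\}\le \exp\{-(\tau+c)k\}, \tag{4}$$
$$\mathrm{pr}\{\|B_kG_{Lk}\|^2\ge(1-\varepsilon)k\Psi(\tau)\}\ge c\exp\{-(1-c)\tau k\}. \tag{5}$$
*Inequality* (5) *also holds with $T_{2k}$ and $\Psi_T$ in place of $B_k$ and $\Psi$.*

The closed form comes from the next inequality. For $w\ge0$ on $\mathbb R$, let
$$V(u)=u-\log(1+u),\qquad\mathcal E(w)=\int V(w(x))\,dx,\qquad\mathcal Q(w)=\frac12\iint_{|x-y|\le1}w(x)w(y)\,dx\,dy .$$

**Lemma 4.** *Let $\theta>0$, and let $w\ge0$ be bounded and square integrable. If $\mathcal Q(w)\ge q(\theta)$, then $\mathcal E(w)\ge e(\theta)$. Both inequalities are equalities for*
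$$w_\theta(x)=\sinh^2\theta/\cosh^2(\theta x).$$
*Moreover, $\sup_{t>0}\{\mathcal E(tw_\theta)-\beta(\theta)t^2q(\theta)\}=2J(\theta)$.*

**Remark 2.** The function $w_\theta$ is the profile of the Toda soliton [17]. Variational constructions of lattice waves go back to Friesecke and Wattis [11]. Here we must also identify the minimizer. Its Euler–Lagrange equation describes traveling waves of the modified Volterra lattice. We use a higher symmetry of that lattice (see [20]) to reduce the equation to an integrable recursion of McMillan type [14]. The required identities are verified directly in the Appendix.

## 3. Two parameter spaces and some consequences

### 3.1. Exact constants and the cost of tapering

**Example 1.** For $\mathcal A_\rho$ we have $k_n\sim\log n/(2\log(1/\rho))$. Every polynomial dimension therefore lies in the intermediate regime.

**Corollary 1.** *For normal data with $p\ge n$ and $\log p\sim a\log n$, where $a\ge1$,*
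$$\inf_{\widehat\Sigma}\sup_{\mathcal A_\rho}\mathbb E\|\widehat\Sigma-\Sigma\|^2\sim M_0^2\,\frac{\Psi(2a\log(1/\rho))}{2\log(1/\rho)}\cdot\frac{\log n}{n}.$$

**Example 2.** For $\mathcal L_\gamma$ we have $k_n\sim\log^2n/(4\gamma^2)$.

**Corollary 2.** *For normal data with $p\ge n$ and $\log p/\log^2n\to a\in[0,\infty)$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal L_\gamma}\mathbb E\|\widehat\Sigma-\Sigma\|^2\sim M_0^2\,\frac{\Psi(4a\gamma^2)}{4\gamma^2}\cdot\frac{\log^2n}{n}.$$

In neither setting can the estimator used in [19] be tuned to attain the constant.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\tau_n$ is bounded. Then*
$$\inf_{\kappa>0}\sup_{\mathcal H}\mathbb E\|\widehat\Sigma_T(\kappa)-\Sigma\|^2\ge(1-o(1))M_0^2k_n\Psi_T(\tau_n)/n .$$

We have $\Psi_T>\Psi$ everywhere. This is immediate when $\beta<3/8$, and otherwise $\Psi\le49/6<32/3$. The table gives some rounded values.

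| $\theta$ | $\tau=J(\theta)$ | $8+4\tau$ | $\Psi(\tau)$ | $\Psi_T(\tau)$ |
|---|---|---|---|---|
| 0 | 0 | 8 | 8 | 10.67 |
| 1 | 0.071 | 8.29 | 8.73 | 10.92 |
| 1.5 | 0.464 | 9.86 | 11.28 | 13.08 |
| 2 | 1.771 | 15.08 | 17.94 | 19.50 |

### 3.2. Exact adaptive estimation under the spectral norm

The estimator $\widehat\Sigma_A$ does not involve $h$, $M$ or $M_0$. Within condition C, Theorem 1 therefore answers the adaptation question of [19] with no loss in the constant.

Rule (3) compares pairs of bandwidths, as do Lepski's method [13] and the rule in [12]. The usual analysis of such rules uses the triangle inequality and loses a constant factor. Rule (3) avoids this by placing artificial noise on the inner band, inside the norm. By convexity, its left side then controls the noise and the bias of $B_kS$ together.

**Remark 3.** When $\log p\asymp n^\eta$ with $0<\eta<1$, the adaptive estimator of [19] is $\widehat\Sigma_T(\kappa)$ with $\kappa=\log p$. Under condition C, its maximum risk is at least $4/3-o(1)$ times the minimax risk.

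To see this, take $\Sigma=M_0I$. Let $i$ maximize $s_{ii}$ among the multiples of $2\lceil\kappa\rceil$ not exceeding $p-\kappa$. There are $p^{1-o(1)}$ independent candidates, so (11) below gives $s_{ii}/M_0\ge1+(2-o(1))\sqrt{\log(p)/n}$ with probability tending to one. Given the data in the candidate coordinates, each $s_{ij}$ with $0<|i-j|\le\kappa$ has variance $M_0s_{ii}/\nu$. The squared weights in row $i$ sum to $(4/3+o(1))\kappa$. That row of the error thus has expected squared length at least $(4+4/3-o(1))M_0^2\log(p)/n$.

## 4. Discussion

Under rapid decay, the leading term of the minimax risk depends on $h$ only through $k_n$, and it does not depend on $M$. Expanding (2) near zero gives $\Psi(\tau)-8\sim\frac89(45\tau/4)^{4/5}$. The exponent agrees with the edge scale $k^{-4/5}$ found by Sodin [15] for random band matrices.

Our proofs use normality, whereas the rates in [19] hold for sub-Gaussian data. Polynomial decay is not covered, because the bias then contributes to the leading term. The results are asymptotic in $k_n$, which grows slowly, and we make no claim about their accuracy at moderate sample sizes.

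## Appendix. Proofs of lemmas and of Theorem 2

The letters $c,C$ denote positive constants that do not depend on $n$ or on $\Sigma\in\mathcal H$. For an index set $D$, $A_D$ is the corresponding principal submatrix of $A$. We use four facts.

*Anderson's inequality* [3]. If $Z$ is a centered, possibly degenerate, Gaussian matrix, then $\mathrm{pr}(\|Z+A\|\ge x)\ge\mathrm{pr}(\|Z\|\ge x)$ for every fixed $A$. In particular, increasing the variances of independent Gaussian entries makes the norm stochastically larger.

*Gaussian concentration.* If $f$ is 1-Lipschitz for $\|\cdot\|_F$, then $\mathrm{pr}\{|f(G_d)-\mathbb Ef(G_d)|\ge t\}\le2\exp(-t^2/4)$.

*Deletion.* If $A$ is symmetric and $D_1,\dots,D_L$ are disjoint, then
$$(1-3/L)\|A\|\le\max_j\|A_{D_j^c}\|. \tag{6}$$
Indeed, let $Av=\lambda v$ with $\|v\|=1$ and $|\lambda|=\|A\|$. The restriction $u$ of $v$ to some $D_j$ has $\|u\|^2\le1/L$, and $(v-u)^TA(v-u)=\lambda-2\lambda\|u\|^2+u^TAu$.

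*Consequences of* C. Iterating the condition gives $t^bh(at)/h(t)\to0$ for all $b>0$ and $a>1$. Hence $h$ decays faster than every power, $k_n\to\infty$, and $k_n=n^{o(1)}$. For fixed $0<\varepsilon<1$,
$$\sqrt n\,h((1-\varepsilon)k_n)/k_n^2\to\infty,\qquad\sqrt n\sum_{j>(1+\varepsilon)k_n}h(j)\to0. \tag{7}$$
The first limit uses $h(k_n)\ge n^{-1/2}$. For the second, take $a=1+\varepsilon/2$. For large $n$, each term satisfies $h(j)\le(j/a)^{-2}h(j/a)\le4j^{-2}n^{-1/2}$.

### Proof of Lemma 1

By passing to subsequences, we may assume that $\tau_n\to\tau\in[0,\infty]$. Fix $0<\varepsilon<1$ and put $\sigma=(1-\varepsilon)M_0$. We take $\mu=0$.

*Part I. The case $\tau<\infty$.* Take $L$ from Lemma 3, and set
$$k=\lfloor(1-\varepsilon)k_n\rfloor,\quad d=Lk,\quad N=\lfloor p/d\rfloor,\quad x^2=(1-\varepsilon)k\Psi(\tau),\quad\pi_k=\mathrm{pr}(\|B_kG_d\|\ge x).$$
Since $d=n^{o(1)}$, we have $\log N\sim\log p$. By (5), $N\pi_k\to\infty$ and $\pi_k\ge\exp(-Ck)$.

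Choose $a>0$ with $a^2/(1+a^2)=1-\varepsilon$, and let $\Theta^0$ be distributed as $aB_kG_d$. Draw $\Theta_1,\dots,\Theta_N$ independently from the law of $\Theta^0$ conditioned on $\|\Theta^0\|_F\le k^2$. Let $\Sigma$ be block diagonal with blocks $\sigma(I+\Theta_j/\sqrt n)$, and with any remaining diagonal entries equal to $\sigma$. Its eigenvalues are $\sigma(1+o(1))$, and its off-diagonal entries are at most $\sigma k^2/\sqrt n$ in absolute value. By (7), $\Sigma\in\mathcal H$ for large $n$.

Let $S_j$ be the $j$th diagonal block of $n^{-1}\sum_lX_lX_l^T$. Then $Y_j=\sqrt n(S_j/\sigma-I)$ is sufficient for $\Theta_j$. Its density $f_\Theta$ is obtained from the Wishart density:
$$\log f_\Theta(y)=c_{n,d}+\frac n2\{\log\det(I+\Delta)-\operatorname{tr}\Delta\}-\frac{d+1}2\log\det(I+y/\sqrt n),$$
where
$$\Delta=n^{-1/2}(I+\Theta/\sqrt n)^{-1/2}(y-\Theta)(I+\Theta/\sqrt n)^{-1/2}.$$
On the set where $\|\Theta\|_F\le k^2$ and $\|y-\Theta\|_F\le k^2$, Taylor expansion gives
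$$\log f_\Theta(y)=c_{n,d}-\|y-\Theta\|_F^2/4+O(k^6/\sqrt n).$$
Let $\varphi(y)\propto\exp(-\|y\|_F^2/4)$ be the density of $G_d$. Under both $f_0$ and $\varphi$, the mean of $\|y\|_F^2$ is $d(d+1)=o(k^4)$. Both therefore give mass $1-o(1)$ to $\{\|y\|_F\le k^2\}$, which determines $c_{n,d}$ up to $o(1)$. Thus, uniformly on the set above,
$$f_\Theta(y)=(1+o(1))\varphi(y-\Theta). \tag{8}$$

Consider the Gaussian model $Y^0=\Theta^0+G_d$ with independent summands. The posterior law of $\Theta^0$ is a translate of the law of $(1-\varepsilon)^{1/2}B_kG_d$. Put $x'=(1-\varepsilon)^{1/2}x$. By Anderson's inequality, every estimator in this model has error at least $x'$ with probability at least $\pi_k$. The pair $(\Theta^0,Y^0)$ falls outside the set where (8) holds with probability at most $C\exp(-ck^4)=o(\pi_k)$. Hence, for large $n$ and every measurable matrix-valued function $t$,
$$\mathrm{pr}(\|t(Y_j)-\Theta_j\|\ge x')\ge\pi_k/3. \tag{9}$$

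The blocks are independent, and so is their posterior law. For any estimators $\widehat\Theta_j$ based on all the data, (9) gives
$$\mathrm{pr}\Big(\max_j\|\widehat\Theta_j-\Theta_j\|<x'\Big)\le\prod_{j=1}^N\mathbb E\sup_A\mathrm{pr}(\|A-\Theta_j\|<x'\mid Y_j)\le(1-\pi_k/3)^N\to0. \tag{10}$$
The suprema may be taken over rational matrices, so measurable near-maximizers exist. The norm of a matrix dominates the norms of its diagonal blocks. The minimax risk is therefore at least
$$(1-o(1))\sigma^2x'^2/n=(1-o(1))(1-\varepsilon)^5M_0^2k_n\Psi(\tau)/n.$$

*Part II. The case $\tau=\infty$.* The moderate deviation principle [8, Theorem 3.7.1] gives
$$\mathrm{pr}\{\pm(\chi_n^2/n-1)>t\}=\exp\{-(1+o(1))nt^2/4\}\quad\text{if }t\downarrow0,\ nt^2\to\infty. \tag{11}$$
Put $t=2(1-\varepsilon)\sqrt{\log(p)/n}$. Let $\Sigma$ be diagonal with entries $\sigma(1\pm t)$, where the signs are independent and uniform. The Bayes test for one sign thresholds a sum of squares. Its error probability is at least
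$$\tfrac12\min\big[\mathrm{pr}\{(1-t)\chi_n^2>n\},\ \mathrm{pr}\{(1+t)\chi_n^2<n\}\big]=p^{-(1-\varepsilon)^2+o(1)}.$$
As in (10), the probability of recovering all $p$ signs tends to zero. An estimate with error below $\sigma t$ recovers them all. The minimax risk is thus at least $(4-o(1))(1-\varepsilon)^4M_0^2\log(p)/n$, and $4\log p\sim k_n\Psi(\tau_n)$.

Letting $\varepsilon\to0$ completes both cases. □

### Proof of Lemma 2

*Part I. The size of $r_k$.* We show that
$$c(k+\log p)\le r_k^2\le C(k+\log p)\qquad(1\le k\le m), \tag{12}$$
$$r_k^2\le(1+o(1))\,k\,\Psi(\log(p)/k)\qquad(k\to\infty,\ k\le m). \tag{13}$$
The lower bound in (12) follows by looking at the first row and the diagonal of $B_kG$.

Cut $\{1,\dots,p\}$ into consecutive blocks of length $k$. Let $D_j$ be the union of the blocks whose index is $j$ modulo $L$. Deleting $D_j$ leaves $B_kG$ block diagonal. By (6),
$$(1-3/L)\|B_kG\|\le\max_D\|(B_kG)_D\|, \tag{14}$$
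where $D$ runs over the at most $p$ intervals of length $\min(Lk,p)$. For a unit vector $v$, the normal variable $v^T(B_kG)v$ has variance at most $2$. Using an $\varepsilon$-net of the unit sphere for each interval, we get
$$(1-3/L)(1-2\varepsilon)r_k\le2\{\log(2p)+Lk\log(3/\varepsilon)\}^{1/2}$$
for $L\ge4$ and $\varepsilon<1/2$. This proves the upper bound in (12). It also proves (13) along subsequences with $\log(p)/k\to\infty$.

If $\log(p)/k\to\tau<\infty$, then (4), (14) and a union bound show that $(1-3/L)^2\|B_kG\|^2\le(1+\varepsilon)k\Psi(\tau)$ with probability tending to one. By concentration, $\|B_kG\|-r_k$ is bounded in probability. This proves (13).

*Part II. A Gaussian representation of the noise.* Put
$$\eta_n=\{(m+\log p)/n\}^{1/4},\qquad\lambda=\|\Sigma\|,\qquad\lambda'=\lambda(1+2\eta_n)^{1/2}.$$
We may assume $\lambda>0$, since otherwise the risk is zero. We construct two dependent matrices $Z^+,Z^-$, each distributed as $B_mG$, such that
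$$\sqrt\nu\,B_m(S-\Sigma)=\xi:=\lambda'(Z^++Z^-)/2 \tag{15}$$
outside an event of probability at most $\exp(-cn\eta_n^2)$. The device of adding and subtracting a compensating martingale is due to Maurey; see [10].

Let $W_1,\dots,W_\nu$ be independent Brownian motions in $\mathbb R^p$ with covariance $\Sigma$, and let $S(t)=\nu^{-1}\sum_lW_l(t)W_l(t)^T$. The estimator depends only on $S$, so we may take $S=S(1)$.

Let $\mathcal B$ be the space of symmetric matrices $A$ with $B_mA=A$, equipped with the trace inner product. Then $U(t)=B_m(S(t)-t\Sigma)$ is a continuous martingale in $\mathcal B$. For $A\in\mathcal B$, the quadratic variation of $\langle A,U(t)\rangle$ grows at rate
$$\frac4\nu\operatorname{tr}(A\Sigma AS(t))\le\frac{4\lambda}\nu\operatorname{tr}(AS(t)A)\le\frac{4\lambda}\nu\|A\|_F^2\max_D\|S(t)_D\|.$$
Here $D$ runs over intervals of length $2m+1$. The last step holds because each column of $A$ is supported in such an interval.

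Let $\zeta$ be the first time at which the maximum reaches $\lambda(t+\eta_n)$. The covariation rate of $U(t\wedge\zeta)$ is an operator $C_t$ on $\mathcal B$ satisfying $C_t\preceq c_t\,\mathrm{Id}$, where $c_t=4\lambda^2(t+\eta_n)/\nu$. With an independent standard Brownian motion $W'$ in $\mathcal B$, define
$$U^\pm(t)=U(t\wedge\zeta)\pm\int_0^t(c_u\mathrm{Id}-C_u)^{1/2}\,dW'(u).$$
Each $U^\pm$ has the deterministic covariation rate $c_t\mathrm{Id}$. By Lévy's characterization, $U^\pm(1)$ is centered Gaussian with covariance $(2\lambda'^2/\nu)\mathrm{Id}$. Since $B_mG$ has covariance $2\,\mathrm{Id}$, the matrices $Z^\pm=\sqrt\nu\,U^\pm(1)/\lambda'$ have the required law. They satisfy (15) on $\{\zeta>1\}$.

If $\zeta\le1$, then $|v^T(S(t)-t\Sigma)v|\ge\lambda\eta_n/2$ for some $t\le1$ and some $v$ in a $1/4$-net for one of the intervals. Doob's inequality for exponentials of this martingale, with the chi-squared moment generating function, gives
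$$\mathrm{pr}(\zeta\le1)\le2p\,9^{2m+1}\exp(-cn\eta_n^2).$$
Since $m+\log p=n\eta_n^4$ and $\eta_n\to0$, this proves the claim.

*Part III. The risk of $\widehat\Sigma_A$.* Let $\Omega$ be the event that (15) holds and $\|Z^\pm\|\le\sqrt\nu\,\eta_n$. By (12) and concentration, $\mathrm{pr}(\Omega^c)\le\exp(-c\sqrt n)$. The error of $\widehat\Sigma_A$ is always at most $(2m+1)\max_is_{ii}+M_0$, which has fourth moment $O(m^4)$. So $\Omega^c$ contributes $o(1/n)$ to the risk.

Fix $0<\varepsilon<1$ and let $k^*=\lceil(1+\varepsilon)k_n\rceil$, which is less than $m$ for large $n$. By (7) and the row-sum bound, for large $n$ the part of $\sqrt\nu\,\Sigma$ on any set of lags above $k^*$ has norm at most $1$. In particular, $|\hat\lambda-\lambda'|\le C\eta_n\le\delta_n/8$ on $\Omega$.

Define
$$F_k(A)=\mathbb E_G\|\lambda'B_kG+A\|.$$
This function is convex, even, and 1-Lipschitz for the spectral norm. Jensen's inequality gives $r_k\le r_l$ for $k\le l$. Hence, on $\Omega$, the left side of (3) differs by at most $\delta_nr_l/8$ from
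$$F_k\big((B_l-B_k)(\sqrt\nu\,\Sigma+\xi)\big).$$

First consider large bandwidths. Suppose that $\Omega$ occurs and that $k\ge k^*$ is not acceptable. By (12), $\delta_nr_l\to\infty$ uniformly in $l$. Convexity then shows that, for some $l>k$ and one choice of sign,
$$F_k\big(\lambda'(B_l-B_k)Z^\pm\big)>(\lambda'+\delta_n/2)r_l .$$
The left side has mean exactly $\lambda'r_l$. If $\hat k=j>k^*$, then $j-1$ is not acceptable. Concentration and (12) give
$$\mathrm{pr}(\Omega,\ \hat k=j)\le C\sum_{l\ge j}\exp\{-c\delta_n^2(l+\log p)\}\le C\delta_n^{-2}\exp\{-c\delta_n^2(j+\log p)\}.$$
On this event, $\sqrt\nu\|\widehat\Sigma_A-\Sigma\|\le\|B_j\xi\|+1$. The right side has fourth moment at most $C(j+\log p)^2$. Applying the Cauchy–Schwarz inequality and summing over $j$, we obtain
$$\nu\,\mathbb E\big[\|\widehat\Sigma_A-\Sigma\|^2;\ \Omega,\ \hat k>k^*\big]\le C\delta_n^{-5}\exp(-c\delta_n^2\log p)\to0. \tag{16}$$

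Now let $k\le k^*$, and put $A_k=\sqrt\nu(B_{k^*}-B_k)\Sigma$. On $\Omega$,
$$\sqrt\nu\|B_kS-\Sigma\|\le1+\max_\pm\|\lambda'B_kZ^\pm-A_k\|.$$
Each norm on the right has mean $F_k(A_k)$. Let $H_k$ be a subgradient of $F_k$ at $A_k$. It is nonrandom, $\|H_k\|_F\le1$, and
$$F_k(A_k)\le F_k\big(A_k+(B_{k^*}-B_k)\xi\big)+|\langle H_k,(B_{k^*}-B_k)\xi\rangle|.$$
Therefore, on $\Omega$ and simultaneously for all $k\le k^*$,
$$\sqrt\nu\|B_kS-\Sigma\|\le F_k\big(A_k+(B_{k^*}-B_k)\xi\big)+1+\Xi, \tag{17}$$
where
$$\Xi=\max_{k\le k^*,\,\pm}\big|\|\lambda'B_kZ^\pm-A_k\|-F_k(A_k)\big|+\max_{k\le k^*,\,\pm}\lambda'|\langle H_k,(B_{k^*}-B_k)Z^\pm\rangle|.$$
Concentration and a union bound give $\mathbb E\,\Xi^2\le C\log(2k^*)=o(r_{k^*}^2)$.

If $k=\hat k<k^*$, then (3) with $l=k^*$ bounds the first term on the right of (17) by $(\lambda'+2\delta_n)r_{k^*}$. If $k=k^*$, that term equals $\lambda'r_{k^*}$. Combining this with (16) and (13), and using that $\Psi$ is increasing, we get
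$$\nu\sup_{\mathcal H}\mathbb E\|\widehat\Sigma_A-\Sigma\|^2\le(M_0^2+o(1))r_{k^*}^2\le(1+\varepsilon+o(1))M_0^2k_n\Psi(\tau_n).$$
Let $\varepsilon\to0$. □

### Proof of Lemma 3

*Part I. Reduction to a circle.* We first state the case of the theorem of Ducatez et al. [9] that we need.

Divide a circle of integer length $\ell$ into arcs of length $1/R$, where $R$ is an integer. Let $s(x,y)\ge0$ be a symmetric kernel that is constant on products of arcs, with $\int s(x,y)\,dy=\bar s>0$ for every $x$. Let $Z_s$ be the symmetric $\ell k\times\ell k$ matrix whose entries on and above the diagonal are independent centered normal variables with variances $(1+\mathbf 1\{i=j\})s(i/k,j/k)$.

As $k\to\infty$, the variable $\lambda_{\max}(Z_s)/\sqrt k$ converges in probability to $2\sqrt{\bar s}$ and satisfies a large deviation principle with speed $k$. The rate function $I_s$ is nondecreasing above $2\sqrt{\bar s}$. For $0<b<1/\bar s$,
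$$I_s\Big(\frac{1+b\bar s}{\sqrt b}\Big)=\frac12\inf_w\sup_{t>0}\{\mathcal E(tw)-bt^2\mathcal Q_s(w)\}, \tag{18}$$
where $\mathcal Q_s(w)=\frac12\iint s(x,y)w(x)w(y)\,dx\,dy$. The integrals are over the circle, and $w$ ranges over nonzero nonnegative functions that are constant on arcs.

This is Lemma 1.1, Theorem 1.2 and formula (4) of [9], with $[0,1]$ stretched to length $\ell$. The solution of their Dyson equation is the constant $\sqrt b$, and $tw$ corresponds to their $2\hat\theta b^{-1/2}\,d\psi/dt$. Step functions suffice by Jensen's inequality.

Now let $Z$ be $B_kG_{Lk}$ or $T_{2k}G_{Lk}$. Its off-diagonal variances are $v(|i-j|/k)$, where $v(u)=\mathbf 1\{u\le1\}$ or $v(u)=\min\{1,(2-u)_+\}^2$. The integral $\bar v=2\int_0^\infty v$ equals $2$ or $8/3$, respectively.

Take $\ell=L+2$, and let $Z^\circ$ be the analogous matrix of order $\ell k$ defined with cyclic distance. Deleting $2k$ cyclically consecutive indices from $Z^\circ$ leaves a copy of $Z$. With $L'=\lfloor\ell/2\rfloor$, inequality (6) gives
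$$\frac1{L'}\,\mathrm{pr}\{(1-3/L')\|Z^\circ\|\ge x\}\le\mathrm{pr}(\|Z\|\ge x)\le\mathrm{pr}(\|Z^\circ\|\ge x). \tag{19}$$
Let $s^+$ and $s^-$ be the supremum and infimum of $v(\mathrm{dist}(x,y))$ over each product of arcs. Their row integrals $\bar s^\pm$ are constant, and tend to $\bar v$ as $R\to\infty$, uniformly for large $L$. By Anderson's inequality, $\|Z^\circ\|$ lies stochastically between $\|Z_{s^-}\|$ and $\|Z_{s^+}\|$.

*Part II. Proof of* (4). Choose $\theta$ with $J(\theta)>\tau$ and $\Psi(J(\theta))<(1+\varepsilon)\Psi(\tau)$. Write $\beta,e,q$ for the values at $\theta$, and put $r=1+2/R$. Choose $\delta>0$ small and $R\ge2$ large, so that
$$\beta\bar s^+<1,\qquad(1+\beta\bar s^+)^2/\beta<(1+\varepsilon)\Psi(\tau),\qquad e-\beta(r^2q+\delta)>2\tau.$$
Scale any $w$ in (18) so that $\mathcal Q_{s^+}(w)=r^2q+\delta$. We claim that $\mathcal E(w)\ge e$ once $L$ exceeds a bound that does not depend on $w$.

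Suppose that $\mathcal E(w)<e$. On some arc of length $4$, the integral of $V(w)$ is at most $4e/\ell$. By Jensen's inequality, the integral of $w$ over this arc is at most $4V^{-1}(e/\ell)$, which is below $\sqrt\delta$ for large $L$. Cut the circle at the midpoint of the arc, and extend $w$ by zero to the line. Since $s^+(x,y)\le\mathbf 1\{\mathrm{dist}(x,y)\le r\}$ and $r\le2$, every interacting pair separated by the cut lies in the arc. Hence
$$\frac12\iint_{|x-y|\le r}w(x)w(y)\,dx\,dy\ge r^2q.$$
The function $x\mapsto w(rx)$ then has $\mathcal Q\ge q$ and $\mathcal E<e$. This contradicts Lemma 4 and proves the claim.

With $b=\beta$, the rate in (18) is therefore at least $\{e-\beta(r^2q+\delta)\}/2>\tau$. Apply the large deviation upper bound to $Z_{s^+}$ and $-Z_{s^+}$, and use (19).

*Part III. Proof of* (5), *for banding and tapering.* Write $\Psi_v$ for $\Psi$ or $\Psi_T$, as appropriate. Then $\Psi_v(0)=4\bar v$. Also, $\Psi_v(J(\theta))$ equals $4\bar v$ if $\beta\bar v\ge1$, and equals $(1+\beta\bar v)^2/\beta$ otherwise.

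If $\tau>0$, choose $\theta$ with $J(\theta)<\tau$ and $\Psi_v(J(\theta))>(1-\varepsilon/2)\Psi_v(\tau)$. If $\tau=0$, or if this $\theta$ has $\beta\bar v\ge1$, we use the convergence $\lambda_{\max}(Z_{s^-})/\sqrt k\to2\sqrt{\bar s^-}$. For large $R$ and $L$, (19) bounds the probability in (5) below by $1/(2L')$.

In the remaining case $\beta\bar s^-<1$. Identify the circle with $(-\lfloor\ell/2\rfloor,\lceil\ell/2\rceil]$, and let $w$ equal the infimum of $w_\theta$ on each arc. Then $\mathcal E(tw)\le\mathcal E(tw_\theta)$. Given $\delta>0$, Fatou's lemma gives $\mathcal Q_{s^-}(w)\ge(1-\delta)q$ for all large $R$ and $L$. With $b=\beta$, the rate in (18) is thus at most
$$\tfrac12\sup_{t>0}\{\mathcal E(tw_\theta)-(1-\delta)\beta t^2q\}.$$
Since $\mathcal E(tw_\theta)\le t\int w_\theta$, only bounded $t$ matter. By Lemma 4, this expression tends to $J(\theta)<\tau$ as $\delta\to0$.

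Apply the large deviation lower bound to a small neighborhood of $(1+\beta\bar s^-)/\sqrt\beta$. The square of this point tends to $\Psi_v(J(\theta))$ as $R\to\infty$, so (19) yields (5). □

### Proof of Lemma 4

Write $Kw(x)=\int_{x-1}^{x+1}w$. Then $\mathcal Q(w)=\frac12\int w\,Kw\le\|w\|_{L^2}^2$, also for signed $w$.

*Part I. The function $w_\theta$.* The identity
$$1+w_\theta(x)=\frac{\cosh(\theta(x+1))\cosh(\theta(x-1))}{\cosh^2(\theta x)}$$
gives $w_\theta/(1+w_\theta)=\beta(\theta)Kw_\theta$. It also gives $\int\log(1+w_\theta)=2\theta$ by telescoping. Since $\int w_\theta=2\sinh^2\theta/\theta$, we obtain $\mathcal E(w_\theta)=e(\theta)$ and
$$2\beta\mathcal Q(w_\theta)=\int\frac{w_\theta^2}{1+w_\theta}=(1-2\beta)\int w_\theta=2\beta q(\theta).$$
The derivative of $\mathcal E(tw_\theta)-\beta t^2q$ is $t\{\int w_\theta^2/(1+tw_\theta)-2\beta q\}$. It is positive for $0<t<1$ and negative for $t>1$. The maximum is therefore $e-\beta q=2J$.

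*Part II. A counterexample would yield a minimizer.* Let $\Phi=e\circ q^{-1}$, with $\Phi(0)=0$. By (1), $0<\Phi'<1/2$ on $(0,\infty)$. It suffices to show that $\mathcal E(w)\ge\Phi(\mathcal Q(w))$. Suppose that this fails for some $w_0$.

By cutting off $\Phi'$, choose a bounded function $\Phi_0\le\Phi$ that equals $\Phi$ on $[0,\mathcal Q(w_0)]$, is continuously differentiable on $(0,\infty)$, and has $0\le\Phi_0'\le1/2$. For $A\ge\sup w_0$, we minimize
$$\Gamma(w)=\mathcal E(w)-\Phi_0(\mathcal Q(w))\quad\text{over }\{w\in L^2:0\le w\le A\}.$$
The infimum is finite and negative. Take a minimizing sequence $w_j$ with $\Gamma(w_j)<0$, so that $\mathcal E(w_j)\le\sup\Phi_0$. It is bounded in $L^2$, because $V(u)\ge u^2/(2+2A)$ on $[0,A]$.

By the Riesz rearrangement inequality, we may take each $w_j$ even and nonincreasing on $[0,\infty)$. Then $w_j(x)\le\min(A,C|x|^{-1/2})$, and this bound lies in $L^3$. By Helly's theorem, a subsequence converges almost everywhere, and weakly in $L^2$, to some $w$. Put $d_j=\|w_j-w\|_{L^2}^2$. Since $0\le u^2/2-V(u)\le u^3/3$, dominated convergence and weak convergence give
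$$\mathcal E(w_j)=\mathcal E(w)+d_j/2+o(1),\qquad\mathcal Q(w_j)\le\mathcal Q(w)+d_j+o(1).$$
As $0\le\Phi_0'\le1/2$, it follows that $\Gamma(w)\le\liminf\Gamma(w_j)$. So $w$ is a minimizer, and $w\ne0$.

Let $b=\Phi_0'(\mathcal Q(w))\in[0,1/2]$. The first-order conditions say that, almost everywhere, $V'(w)\ge bKw$ where $w<A$, and $V'(w)\le bKw$ where $w>0$. Hence
$$\frac w{1+w}=\min\Big\{bKw,\ \frac A{1+A}\Big\}. \tag{20}$$
This shows that $b>0$ and that $w$ has a continuous version. That version is positive everywhere, since positivity on $(-u,u)$ implies positivity on $(-u-1,u+1)$.

We now show that $w(0)<A$ when $A$ is large. By monotonicity, $V(w(1/2))\le\mathcal E(w)\le\sup\Phi_0$. So $w(1/2)\le C_1$, with $C_1$ independent of $A$. On $[0,1/2]$ we have $|(Kw)'(x)|=w(1-x)-w(1+x)\le C_1$. By (20), $1/(1+w)$ is $C_1$-Lipschitz there. If $w(0)=A$, then
$$1+w(x)\ge\{(1+A)^{-1}+C_1x\}^{-1}\qquad(0\le x\le1/2).$$
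The integral of the right side tends to infinity with $A$. Since $V(u)\ge u/2-1$, this contradicts $\mathcal E(w)\le\sup\Phi_0$ for large $A$. Fix such an $A$. Then
$$w/(1+w)=bKw\quad\text{on }\mathbb R. \tag{21}$$

*Part III. Identification of the minimizer.* By (21), $w$ is smooth. Put $a=1+w$, and write $f_\pm(x)=f(x\pm1)$. Differentiating (21) gives
$$a'=ba^2(a_+-a_-). \tag{22}$$
Define $g=a^2(a_++a_-)$. By (22),
$$g'=2ba^3(a_+^2-a_-^2)+ba^2\{a_+^2(a_{++}-a)+a_-^2(a-a_{--})\}=ba^2(g_+-g_-).$$
Thus $\phi_0=-a'$ and $\phi_1=-g'$ both solve the linear equation $\phi=ba^2K\phi$. Both are odd. Both lie in $L^2$, because $a-1$ and $g-2$ do and $a$ is bounded.

We show that they are proportional. For odd $\phi$ and $x>0$,
$$K\phi(x)=\int_{|x-1|}^{x+1}\phi(y)\,dy.$$
The corresponding kernel on $(0,\infty)^2$ is the indicator of the symmetric set $\Lambda=\{|x-y|<1<x+y\}$.

We have $\phi_0\ge0$ on $(0,\infty)$. If $\phi_0(x_0)=0$ for some $x_0>0$, then $\phi_0$ vanishes on $[|x_0-1|,x_0+1]$. Repeating the argument at $x_0+1,x_0+2,\dots$ shows that it vanishes on $[x_0,\infty)$. This is impossible, because $w$ is positive and tends to zero. So $f=\phi_1/\phi_0$ is continuous on $(0,\infty)$. Expanding the square and using the linear equation, we get
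$$\iint_\Lambda\phi_0(x)\phi_0(y)\{f(x)-f(y)\}^2\,dx\,dy=2\int_0^\infty\frac{\phi_1^2}{ba^2}-2\int_0^\infty\phi_1K\phi_1=0 .$$
Hence $f(x)=f(y)$ on $\Lambda$. This makes $f$ constant on $(1/2,\infty)$. Since $(x,1)\in\Lambda$ for $0<x\le1/2$, it is constant on $(0,\infty)$.

It follows that $g$ is an affine function of $a$. Since $a\to1$ and $g\to2$ at infinity, there is a constant $\alpha$ with
$$a^2(a_++a_-)=g=2a+\alpha w. \tag{23}$$
Consider
$$P=a^2a_+^2-(2+\alpha)aa_++\alpha(a+a_+).$$
By (23), $P-P_-=(a_+-a_-)(g-2a-\alpha w)=0$. So $P$ is periodic, and equals its limit $\alpha-1$ at infinity. This says that $a_+$ is a root of
$$a^2y^2-gy+\alpha w+1=0.$$
The other root is $g/a^2-a_+=a_-$. Computing the discriminant and using (22), we find
$$(w')^2=b^2\{g^2-4a^2(\alpha w+1)\}=b^2\alpha w^2(\alpha-4-4w). \tag{24}$$

Since $w$ is not constant, $\alpha\ne0$. Write $w(0)=\sinh^2\theta$ with $\theta>0$. The condition $w'(0)=0$ gives $\alpha=4\cosh^2\theta$. As $w'<0$ on $(0,\infty)$, separation of variables in (24) yields
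$$w(x)=\sinh^2\theta/\cosh^2(\omega x),\qquad\omega=b\sinh2\theta.$$
Dividing (21) by $w$ and letting $x\to\infty$ gives $\omega=b\sinh2\omega$. Hence $\omega=\theta$ and $w=w_\theta$. By Part I,
$$\Gamma(w)=e(\theta)-\Phi_0(q(\theta))\ge0.$$
This contradicts $\Gamma(w)<0$. □

### Proof of Theorem 2

Pass to a subsequence with $\tau_n\to\tau<\infty$, and fix $0<\varepsilon<1$. Define $k,d,N$ as in Part I of the proof of Lemma 1.

Suppose that $\kappa<2k$. For large $n$, the weight at lag $j=\lfloor(1-\varepsilon/2)k_n\rfloor$ is at most $1-\varepsilon/3$. Take $\Sigma$ equal to $M_0I/2$, except that $\sigma_{1,j+1}=\sigma_{j+1,1}=Mh(j)$. Then $\Sigma\in\mathcal H$ for large $n$, and the bias in this entry is at least $\varepsilon Mh(j)/3$. By (7), the risk is of larger order than $k_n/n$.

Suppose that $\kappa\ge2k$, and take $\Sigma=M_0I$. On the $N$ disjoint diagonal blocks of order $d$, the errors are
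$$M_0\frac{\sqrt\nu}{n}\big(T_\kappa Y_j-I/\sqrt\nu\big).$$
The $Y_j$ are independent and satisfy (8) with $\Theta=0$ and with $\nu$ in place of $n$. Put $x^2=(1-\varepsilon)k\Psi_T(\tau)$ and $\pi_k=\mathrm{pr}(\|T_{2k}G_d\|\ge x)$. By Lemma 3, $N\pi_k\to\infty$ and $\pi_k\ge\exp(-Ck)$.

The weights of $T_\kappa$ dominate those of $T_{2k}$. So (8) and Anderson's inequality give
$$\mathrm{pr}(\|T_\kappa Y_j-I/\sqrt\nu\|\ge x)\ge\pi_k/3$$
for large $n$, uniformly in $\kappa\ge2k$. With probability tending to one, this event occurs in some block. The risk is therefore at least $(1-o(1))(1-\varepsilon)^2M_0^2k_n\Psi_T(\tau)/n$. Let $\varepsilon\to0$. □
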